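# A Tracy–Widom Law for Sparse Random Geometric Graphs, With a Sharp Threshold for Erdős–Rényi Block Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-wise spectral tests for the number of communities treat each community as an Erdős–Rényi graph. In single-cell applications the network is built by thresholding correlations. A homogeneous population with independent Gaussian noise then gives a random geometric graph on a sphere, whose edges are dependent. We study this graph with $n$ nodes, dimension $d$ and edge density $n^{-2/3+\epsilon}\le p\le 1/2$. When $d\ge n^{\epsilon}\max(np,\,n^{5/3}p^3)$, we prove that its second eigenvalue has Tracy–Widom fluctuations around an explicit center. For $p\le n^{-1/3}$ this condition is optimal up to the factor $n^\epsilon$, and it allows $d$ to be far smaller than $n$. For all $d\ge n^{1+\epsilon}p$, we show that the Erdős–Rényi calibration has the right asymptotic level if and only if $d\gg n^{7/3}p^3\log^3(1/p)$. When $d$ is of smaller order, it rejects a homogeneous block with probability tending to one. Under the assumptions of the limit theorem, a triangle correction restores the level without knowledge of $d$.

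## 1. Introduction

### 1.1 Motivation

Jha, Li and Barnett (2022) estimate the number of communities in a sparse network by a sequential multiple test (SMT). A candidate partition is accepted when each of its blocks looks like an Erdős–Rényi graph, as judged by its second eigenvalue. The calibration comes from the Tracy–Widom law of Lee and Schnelli (2018).

Their application is single-cell RNA sequencing, where two cells are joined if their sample correlation exceeds a cutoff. Such a network does not have independent edges, even when all cells are of one type: two cells that are correlated with a third tend to be correlated with each other. This raises two questions. What is the null distribution of the second eigenvalue in a sparse correlation network? How many genes are needed before the Erdős–Rényi calibration can be trusted?

### 1.2 Background

Tracy–Widom tests for block models were introduced by Bickel and Sarkar (2016) and Lei (2016). Edge universality for sparse graphs was proved by Erdős, Knowles, Yau and Yin (2012), and extended to average degree $n^{1/3+\epsilon}$ by Lee and Schnelli (2018). These results assume independent edges.

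The null model for a correlation network is the high-dimensional random geometric graph of Devroye, György, Lugosi and Udina (2011). For fixed $p$, Bubeck, Ding, Eldan and Rácz (2016) showed that its geometry becomes undetectable at $d\asymp n^3$, and that signed triangles attain this threshold. Du, Mao, Sun, Wu and Xu (2026) established the conjectured detection threshold for general $p$ in a broad regime with $d>n$. Above the detection threshold, Erdős–Rényi limit theorems transfer automatically.

Below it, the known spectral results are coarser. For fixed kernels, Cheng and Singer (2013) and Dubova, Lu, McKenna and Yau (2023) found the limiting spectrum, and Fan and Montanari (2019) gave conditions for convergence of the norm. For sparse graphs, Cao and Zhu (2025) proved the global semicircle law when $d\gtrsim np\log(1/p)$. Liu, Mohanty, Schramm and Yang (2023) and Fernandez and Zhu (2026) bounded the order of magnitude of the nontrivial eigenvalues. A test needs the second eigenvalue to precision $o(n^{-2/3})$.

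For $n^{-2/3+\epsilon}\le p\le1/2$ and $d\ge n^{1+\epsilon}p$, we obtain three results.

i) A Tracy–Widom law with an explicit center holds if also $d\ge n^{5/3+\epsilon}p^3$. This extra condition is automatic for $p\le n^{-1/3}$.

ii) Without the extra condition, we find the limiting level of the Erdős–Rényi block test, including in the critical window.

iii) Under the conditions of i), a corrected statistic computed from the graph alone has the Tracy–Widom limit.

Section 2 sets up the model and the tests. Section 3 states the results and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. Preliminaries

### 2.1 Correlation Network Model

Let $x_1,\dots,x_n$ be independent and uniform on $S^{d-1}$. For $i\ne j$ put
$$W_{ij}=\sqrt d\,\langle x_i,x_j\rangle,\qquad A_{ij}=1\{W_{ij}>\tau\},$$
and let $A_{ii}=0$. The cutoff $\tau$ is chosen so that $P(A_{12}=1)=p$. If $n$ cells have independent standard Gaussian expression on $d+1$ genes, their Pearson correlations have exactly the joint law of the $\langle x_i,x_j\rangle$.

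Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Define
$$q=\sqrt{np(1-p)},\qquad M=A/q,\qquad b=\phi(\Phi^{-1}(p)),\qquad a=\frac{b}{\sqrt{p(1-p)}},$$
$$\theta=a\sqrt{\frac nd},\qquad s=\frac{a^2\theta}{1-\theta},\qquad L_0=2+\frac1{np}-\frac pq .$$
For $p\le 1/2$ we have $a^2\asymp p\log(1/p)$. Eigenvalues are listed in decreasing order. The Tracy–Widom law $TW_1$ has distribution function $F_1$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^cY$ w.o.p. for every $c>0$.

### 2.2 Main Idea

We turn an Erdős–Rényi graph into the geometric graph one pair of nodes at a time. The rate of change of any expectation can be written as a sum over simple cycles, each evaluated conditionally on the Gram matrix of its nodes. A cycle of length $k$ has weight $d\theta^k$. The small parameter is therefore about $\sqrt{np/d}$ rather than $\sqrt{n/d}$, which is why $d\ll n$ is allowed.

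Near the spectral edge, cycles of length $k$ act to leading order as a translation by $a^2\theta^{k-2}$. Summing over $k\ge3$ gives the shift $s$.

#### 2.2.1 Second Largest Eigenvalue of Erdős–Rényi Graphs

The comparison starts from the following result.

**Theorem 2.1** (Lee and Schnelli, 2018, Section 2). *Let $A$ be an Erdős–Rényi adjacency matrix with $n^{-2/3+\epsilon}\le p\le1/2$. Put $H=(A-EA)/q$ and $c_4=(1-6p+6p^2)/q^2$. There is a symmetric probability measure on $[-\tilde L,\tilde L]$, with square-root edges and $\tilde L=2+c_4+O(q^{-4})$, whose Stieltjes transform solves $1+z\tilde m+\tilde m^2+c_4\tilde m^4=0$. Moreover:*

1. *$n^{-1}\operatorname{tr}(H-z)^{-1}-\tilde m(z)\prec q^{-2}+(n\operatorname{Im}z)^{-1}$ for $|\operatorname{Re}z|<3$ and $0<\operatorname{Im}z\le3$;*
2. *$\|H\|-\tilde L\prec n^{-2/3}$;*
3. *$n^{2/3}(\lambda_2(A/q)-L_0)\xrightarrow{D}TW_1$.*

The term $-p/q$ in $L_0$ comes from the identity $A/q=H+(p/q)(\mathbf 1\mathbf 1^\top-I)$.

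Let $m_0(z)=n^{-1}\operatorname{tr}(A/q-z)^{-1}$. The quartic equation gives $\tilde m(\tilde L)=-1+O(q^{-2})$. Theorem 2.1 and interlacing therefore give, for $n^{-2/3}\le\eta\le1$,
$$m_0(L_0+i\eta)+1\prec\sqrt\eta,\qquad \lambda_2(A/q)\le L_0+O_\prec(n^{-2/3}).\tag{2.1}$$
For $n^{-3/5}\le\eta\le1$ they also give
$$\operatorname{Im}m_0(L_0+i\eta)\ge c\sqrt\eta\quad\text{w.o.p.}\tag{2.2}$$

### 2.3 Block Tests

Let $\hat p$ be the edge density of a block. Define $\hat q,\hat a,\hat L_0$ by substituting $\hat p$ for $p$. The Erdős–Rényi statistic is
$$T=n^{2/3}\big(\lambda_2(A)/\hat q-\hat L_0\big).$$
This is the block statistic of SMT, except for the term $\hat p/\hat q$ in the center. That term is negligible when $p=o(n^{-1/3})$. For larger $p$ it is needed even with independent edges.

**Algorithm 1** (corrected test of a partition into $K$ blocks).

1. In each block, form $\hat H_{ij}=(A_{ij}-\hat p)/\hat q$ for $i\neq j$, with $\hat H_{ii}=0$.
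2. Compute $\hat\gamma=n^{-1}\operatorname{tr}\hat H^3$ and $\hat s=\hat\gamma/(1-\hat\gamma/\hat a^2)$, where $n$ is the block size.
3. Set $\tilde T=T-n^{2/3}\hat s$.
4. Reject the partition if some block has $\tilde T>F_1^{-1}((1-\alpha)^{1/K})$.

## 3. Main Results

### 3.1 Asymptotic Null Distribution

Fix $\epsilon\in(0,1/4]$, and let $p$ and $d$ depend on $n$. We use the following assumptions.

**A.1** (Sparsity) $n^{-2/3+\epsilon}\le p\le1/2$.

**A.2** (Dimension exceeds degree) $d\ge n^{1+\epsilon}p$.

**A.3** (Moderate shift) $d\ge n^{5/3+\epsilon}p^3$.

The lower bound in A.1 is that of the Erdős–Rényi theorem. When $p\le n^{-1/3}$, A.3 follows from A.2.

**Theorem 3.1.** *Let $A$ follow the model of Section 2.1. Under A.1–A.3,*
$$n^{2/3}\left(\lambda_2(M)-2-\frac1{np}+\frac pq-\frac{a^3\sqrt{n/d}}{1-a\sqrt{n/d}}\right)\xrightarrow{D}TW_1 .$$
*Moreover, $\lambda_2(M)\le L_0+s+O_\prec(n^{-2/3})$.*

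The exponent in A.2 cannot be lowered. If A.1 holds, $d\to\infty$ and $d\le n^{1-\epsilon}p$, then $\lambda_2(M)\to\infty$ in probability (Section S.5).

### 3.2 Asymptotic Level

Define the critical dimension
$$d_\star=a^6n^{7/3}\asymp n^{7/3}p^3\log^3(1/p).$$

**Theorem 3.2.** *Assume A.1 and A.2, and suppose that $d/d_\star\to c\in[0,\infty]$. Let $t_{1-\alpha}=F_1^{-1}(1-\alpha)$ with $0<\alpha<1$. Then*
$$P(T>t_{1-\alpha})\to1-F_1\big(t_{1-\alpha}-c^{-1/2}\big).$$
*The limit equals $\alpha$ if and only if $c=\infty$, and it equals one if $c=0$.*

Thus, when $d\ll d_\star$, a sequential procedure based on $T$ rejects $K=1$ for a homogeneous population with probability tending to one. For a sense of scale, $n=500$ and $p=0.05$ give $d_\star\approx2.2\times10^4$, which is the order of the number of genes in a single-cell experiment.

**Corollary 3.3.** *Under A.1–A.3, $\tilde T\xrightarrow{D}TW_1$. The same holds for an Erdős–Rényi graph under A.1.*

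*Suppose that a network has a fixed number $K$ of independent blocks of either kind, with sizes tending to infinity and arbitrary edges between blocks. If the estimated partition is the true one with probability tending to one, then Algorithm 1 rejects it with probability tending to $\alpha$.*

### 3.3 Comparison With Existing Results

Signed triangles detect the geometry when $d\ll a^6n^3$, and this scale exceeds $d_\star$ by a factor $n^{2/3}$. So Theorems 3.1 and 3.2 cannot be obtained from a total variation comparison. Between the two scales the graph is distinguishable from an Erdős–Rényi graph, yet its second eigenvalue has the Erdős–Rényi limit.

For $n^{-2/3+\epsilon}\le p\le n^{-1/3}$, our dimension condition matches, up to $n^\epsilon$, the one under which Cao and Zhu (2025) obtain the global semicircle law. In this range we determine both the location and the limit law of the second eigenvalue.

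## 4. Discussion

Under A.1–A.3, thresholding correlations preserves the Tracy–Widom shape and scale. It only moves the center, by an amount that one triangle count estimates.

Our results have several limits. When A.2 holds but A.3 fails, we prove that the Erdős–Rényi test rejects, but we do not obtain a limit law. The model has independent Gaussian genes and a nonrandom cutoff, so correlated genes and empirical quantile cutoffs are not covered. Corollary 3.3 concerns the level at a correctly recovered partition, and makes no claim about power.

## Supplementary Materials

The proofs adapt several known techniques. Section S.2 iterates an identity of the type due to Plackett (1954). Section S.3 extends the large deviation bounds of Erdős, Knowles, Yau and Yin (2013) to rows with dependent entries. Sections S.4 and S.5 use the Green function comparison of Erdős, Yau and Yin (2012), in the self-consistent form of Knowles and Yin (2017).

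### S.1 Interpolation

Assume A.1 and A.2. Then $q\ge n^{1/6}$, $0\le\tau\le C\sqrt{\log n}$ and $\theta\prec n^{-\epsilon/2}$. We will use the identities
$$\theta=\frac{nb}{q\sqrt d},\qquad d\theta^2=na^2 .$$

Put $\xi_{ij}=1\{W_{ij}>\tau\}$. For each pair of nodes take independent variables $t_{ij}\sim U[0,1]$ and $\beta_{ij}\sim\mathrm{Bernoulli}(p)$, which we call coins. Define
$$A^t_{ij}=\begin{cases}\xi_{ij},&t_{ij}\le t,\\ \beta_{ij},&t_{ij}>t.\end{cases}$$
This is the noisy geometric graph of Liu and Rácz (2021). It is Erdős–Rényi at $t=0$ and equals $A$ at $t=1$. Set
$$M_t=A^t/q,\qquad G(z)=(M_t-z)^{-1},\qquad m_t=\tfrac1n\operatorname{tr}G,\qquad L_t=L_0+a^2\sum_{k\ge3}t^k\theta^{k-2}.$$
Then $L_1=L_0+s$. All estimates below are uniform in $t$.

Each degree of $A^t$ is Binomial$(n-1,p)$, and so equals $np+O_\prec(q)$. Hence the rows of $M_t$ have norm $O_\prec(1)$, and $\lambda_1(M_t)\ge q/2$ w.o.p.

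For a function $F$ of a graph, let $\Delta_eF$ be its value with the edge $e$ present minus its value with $e$ absent. For a set $\mathsf E$ of pairs, put $\nabla_{\mathsf E}=\prod_{e\in\mathsf E}(q\Delta_e)$.

### S.2 The Cycle Expansion

Let $V$ be a set of $k$ nodes, with $k$ fixed. Let $w=(W_{ij})_{i<j\in V}$, and let $Q$ be the Gram matrix of $(x_v)_{v\in V}$. Write $P_w$ and $E_w$ for conditioning on $w$. Under $P_w$, the vectors $(x_v)_{v\in V}$ are a uniform rotation of a fixed configuration. In particular, each single $x_v$ is still uniform.

For $l\notin V$, the vector $y=(W_{vl})_{v\in V}$ has conditional density
$$\rho_Q(y)=c_{d,k}(\det Q)^{-1/2}\big(1-y^\top Q^{-1}y/d\big)_+^{(d-k-2)/2},$$
where $c_{d,k}=(2\pi)^{-k/2}(1+O(1/d))$. Define $\tilde\rho_Q=\frac d{d-k}(1-y^\top Q^{-1}y/d)\rho_Q$. Then
$$\partial_{y_j}\tilde\rho_Q=-(Q^{-1}y)_j\,\rho_Q.\tag{S.1}$$

For a large constant $C_0$, let $\mathcal W_k$ be the cube $\{\max|w_{ij}|\le C_0\sqrt{\log n}\}$. If $w\in\mathcal W_k$, then $\rho_Q$ and $\tilde\rho_Q$ are at most $Ce^{-|y|^2/4}$. If also $\|y\|_\infty\le C_0\sqrt{\log n}$, then
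$$\rho_Q(y),\ \tilde\rho_Q(y)=(1+O(1/q))\prod_v\phi(y_v).\tag{S.2}$$
Indeed, the relative error is $O(d^{-1/2}\log^2n)$, and $d\ge n^\epsilon q^2$.

Taking $k=1$ gives $p=(1+O(1/q))(1-\Phi(\tau))$. The function $\phi\circ\Phi^{-1}$ is increasing and concave on $[0,1/2]$ and vanishes at $0$. Hence $\phi(\tau)=(1+O(1/q))b$.

**Proposition S.1.** *Fix $k_0\ge4$ and $D>0$, and take $C_0$ large enough. Let $\mathsf C_k$ be the cycle $1,2,\dots,k,1$, and let $\mathsf P$ be the path $1,2,\dots,k_0+1$. There are positive measures $\nu_k$ on $\mathcal W_k$, of mass $1+O(1/q)$, such that every $F$ invariant under relabeling of nodes satisfies*
$$\partial_tEF(A^t)=\frac d2\sum_{k=3}^{k_0}t^{k-1}\theta^k\int E_w[\nabla_{\mathsf C_k}F(A^t)]\,\nu_k(dw)+\mathcal R,$$
*where*
$$|\mathcal R|\le Cn^2\theta^{k_0-1}\sup_{w\in\mathcal W_{k_0+1}}E_w|\nabla_{\mathsf P}F(A^t)|+n^{-D}\|F\|_\infty .$$

*Proof.* **Step 1: differentiating in one inner product.** Let $\Psi$ be a function of $\xi$, and let $i\ne j$ lie in $V$. Write $D_{ij}\Psi(w)$ for the derivative of $E_w\Psi$ in $w_{ij}$, with the edge indicators inside $V$ held fixed. Let $\delta_\tau$ be the Dirac mass at $\tau$. We claim that
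$$D_{ij}\Psi(w)=\frac1{\sqrt d}\sum_{l\notin V}\int(Q^{-1}y)_j\,\delta_\tau(y_i)\,E_{w,y}[\Delta_{il}\Psi]\,\rho_Q(y)\,dy.\tag{S.3}$$

By rotation invariance we may fix $(x_v)_{v\in V}$. Let $x_v^*=\sum_u(Q^{-1})_{vu}x_u$ be the dual basis. Replace $x_i$ by
$$x_i+hd^{-1/2}x_j^*+O(h^2)\,x_i^*,$$
where the last coefficient is chosen to preserve the norm. This increases $w_{ij}$ by $h$ and leaves the other coordinates of $w$ unchanged.

For $l\notin V$, the variable $W_{il}$ changes by $hd^{-1/2}(Q^{-1}y)_j+O(h^2)$, which is a function of $y$. No other inner product changes. The edges $il$ flip independently, each with probability $O(h)$.

It follows that, for any node set, conditional expectations are locally Lipschitz in $w$ when the inside indicators are frozen. Applied to $V\cup\{l\}$, this shows that $E_{w,y}[\Delta_{il}\Psi]$ is continuous in $y_i$. Two or more flips have probability $O(h^2)$, and a single flip changes $\Psi$ by $\pm\Delta_{il}\Psi$. Dividing by $h$ and letting $h\to0$ gives (S.3).

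Since $|(Q^{-1}y)_j|\le\sqrt d\,\|x_j^*\|$ and $\|Q^{-1}\|\le C/\det Q$, we also obtain
$$|D_{ij}\Psi(w)|\le Cn(\det Q)^{-1/2}\|\Psi\|_\infty.\tag{S.4}$$

**Step 2: a recursion.** Use (S.1) to integrate (S.3) by parts in $y_j$. The function $y_j\mapsto E_{w,y}[\Delta_{il}\Psi]$ has a jump of size $E_{w,y}[\Delta_{lj}\Delta_{il}\Psi]$ at $\tau$. Elsewhere its derivative is $D_{lj}\Delta_{il}\Psi(w,y)$. Therefore
$$D_{ij}\Psi(w)=\frac1{\sqrt d}\sum_{l\notin V}\int\tilde\rho_Q(y)\,\delta_\tau(y_i)\Big\{\delta_\tau(y_j)E_{w,y}[\Delta_{lj}\Delta_{il}\Psi]+D_{lj}\Delta_{il}\Psi(w,y)\Big\}dy.\tag{S.5}$$
There is no boundary term, because $\tilde\rho_Q$ vanishes on the boundary of its support.

The Gram matrix $Q'$ of $V\cup\{l\}$ has determinant $(1-y^\top Q^{-1}y/d)\det Q$. So for $w\in\mathcal W_k$,
$$\tilde\rho_Q(y)(\det Q')^{-1/2}\le Ce^{-|y|^2/4}.$$
By (S.4), restricting (S.5) to $\|y\|_\infty\le C_0\sqrt{\log n}$ costs at most $Cn^{2-cC_0^2}\|\Psi\|_\infty$. The same is true of (S.3).

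**Step 3: iteration.** For a graph function $F$, let $F_t(\xi)=E[F(A^t)\mid\xi]$. This is the multilinear extension of $F$ evaluated at $t\xi+(1-t)p$. Hence $\Delta_eF_t=t(\Delta_eF)_t$, and
$$\partial_tEF(A^t)=\binom n2E\big[(\xi_{12}-p)(\Delta_{12}F)_t\big]=\binom n2\int\mathcal K(w)\,D_{21}(\Delta_{12}F)_t(w)\,dw.$$
The last equality is Hoeffding's covariance identity, with
$$\mathcal K(w)=\operatorname{Cov}(\xi_{12},1\{W_{12}>w\})\ge0 .$$
Write $\tilde\rho_1$ for $\tilde\rho_Q$ when $k=1$. By (S.1), $\int\mathcal K=E[W_{12}\xi_{12}]=\tilde\rho_1(\tau)$. For $|w|\ge1$ we have $\mathcal K(w)\le P(W_{12}>|w|)\le\tilde\rho_1(w)$. So the integral can be restricted to $\mathcal W_2$, as in Step 2.

Now apply the restricted form of (S.5) with $(i,j)=(2,1)$, then $(3,1)$, and so on up to $(k_0-1,1)$. By symmetry, each new node can be given the next unused label. At each step, the first term in braces closes a cycle and the second extends the path.

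The cycle $\mathsf C_k$ appears with coefficient $\frac12n(n-1)\cdots(n-k+1)\,t^{k-1}d^{1-k/2}$. Its integrand $E_w[q^{-k}\nabla_{\mathsf C_k}F(A^t)]$ is integrated over $\mathcal W_k$ against
$$\mathcal K(w_{12})\,\delta_\tau(w_{1k})\prod_{l=3}^k\tilde\rho_{Q_{l-1}}(w_{1l},\dots,w_{l-1,l})\,\delta_\tau(w_{l-1,l})\,dw,$$
where $Q_l$ is the Gram matrix of the first $l$ nodes. By (S.2), this positive measure has mass $(1+O(1/q))b^k$. Since $n^kb^kq^{-k}d^{1-k/2}=d\theta^k$, these are the stated main terms.

One term remains, and it contains $D_{k_01}$. Bound it by the restricted form of (S.3), together with (S.2). The result is at most
$$Cn^{k_0+1}b^{k_0}q^{-k_0}d^{-(k_0-1)/2}\sqrt{\log n}\ \sup_wE_w|\nabla_{\mathsf P}F|\le Cn^2\theta^{k_0-1}\sup_wE_w|\nabla_{\mathsf P}F|.$$
For large $C_0$, all the restriction errors together are at most $n^{-D}\|F\|_\infty$. ∎

**Lemma S.2.** *Let $\mathcal B$ be an event determined by the entries of $A^t$ outside $V\times V$. If $P(\mathcal B)=O(n^{-D})$ for every $D$, then the same holds for $\sup_{w\in\mathcal W_k}P_w(\mathcal B)$.*

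*Proof.* Work on the cube obtained by doubling $C_0$. There the density of $w$ is at least $n^{-C}$, by (S.2). The map $w\mapsto P_w(\mathcal B)$ is $Cn$-Lipschitz, by (S.4). Averaging over a cube of side $n^{-D}$ around $w$ gives
$$P_w(\mathcal B)\le n^{C+Dk^2}P(\mathcal B)+Cn^{1-D}.$$
Since $D$ is arbitrary, the lemma follows. ∎

### S.3 Large Deviations for One Row

Put $N_0=\lfloor n^{1+\epsilon/2}p\rfloor$. Call a family of at most $n$ unit vectors *regular* if every subfamily of size at most $N_0$ has a Gram matrix with spectrum in $[1/2,2]$.

The family $(x_j)$ is regular w.o.p. Indeed, the singular values of a standard Gaussian $d\times N$ matrix lie within $\sqrt N+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u=\sqrt d/20$, normalize the columns, and use a union bound together with $N_0\log n=o(d)$.

Write $\|B\|_{\max}=\max_{j,l}|B_{jl}|$.

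**Lemma S.3.** *Fix a regular family $(x_j)$, and let $h$ be the row of $M_t$ that joins a new random node to it. There are a number $p'\asymp p$, independent of the family, and a matrix $\Gamma$ with the following properties. The entry $\Gamma_{jl}$ depends on the family only through $x_j$ and $x_l$, and $\|\Gamma\|\prec1/n$. The vector $\tilde h=h-(p'/q)\mathbf 1$ satisfies*
$$v^\top\tilde h\prec\frac{\|v\|_\infty}q+\frac{\|v\|}{\sqrt n},\qquad \tilde h^\top B\tilde h-\operatorname{tr}(B\Gamma)\prec\frac{\|B\|_{\max}}q+\frac{\|B\|_F}n,$$
*uniformly over the family, deterministic vectors $v$ and deterministic symmetric matrices $B$.*

*Proof.* We first treat a Gaussian version of the row. Let $g\sim N(0,I_d)$ and $\zeta_j=\langle g,x_j\rangle$, and use $1\{\zeta_j>\tau\}$ in place of the geometric indicators. Let $\chi$ be the resulting binary row after the coins are applied. Define $p'=E\chi_j$ and $\Gamma=q^{-2}\operatorname{Cov}(\chi)$. Put $\ell=\log n$.

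**Step 1: few coordinates are active.** Let $\pi_j=1\{\zeta_j>\tau-2/\ell\}+\beta_j+p$. We claim that, for deterministic $c_j\ge0$,
$$\sum_j\pi_jc_j\prec p\sum_jc_j+\max_jc_j.\tag{S.6}$$
Consider
$$\mathcal N(g)=\max_{|J|\le N_0}\Big(\sum_{j\in J}c_j(\zeta_j-\tau+3/\ell)_+^2\Big)^{1/2}.$$
By regularity, $\mathcal N$ is $(2\max c_j)^{1/2}$-Lipschitz. Also $E\mathcal N^2\le Cp\sum c_j$, since $\tau/\ell\to0$. Gaussian concentration gives $\mathcal N^2\prec p\sum c_j+\max c_j$.

Let $J^*=\{j:\zeta_j>\tau-2/\ell\}$. Taking $c_j\equiv1$ gives $\min(N_0,|J^*|)\le\ell^2\mathcal N^2\prec np$, so $|J^*|<N_0$ w.o.p. For general $c_j$ we then have $\sum_{j\in J^*}c_j\le\ell^2\mathcal N^2$. Bernstein's inequality handles $\sum\beta_jc_j$, and (S.6) follows.

**Step 2: a moment inequality.** Let $\|\cdot\|_r$ be the $L^r$ norm, with $r\ge2$ fixed. We claim that, for every function $f$ of $\chi$ and every $D$,
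$$\|f-Ef\|_r\le C_r\ell^4\Big\|\Big(\sum_j\pi_j|\Delta_jf|^2\Big)^{1/2}\Big\|_r+n^{-D}\|f\|_\infty.\tag{S.7}$$
We use the moment Efron–Stein inequality of Boucheron, Bousquet, Lugosi and Massart (2005). For a function of independent variables, it states that
$$\|f-Ef\|_r\le C_r\Big\|\Big(\sum_jE'|f-f_j'|^2\Big)^{1/2}\Big\|_r,$$
where $f_j'$ has the $j$th variable resampled and $E'$ averages over the new value.

Write $g=N^{-1/2}\sum_{l\le N}g_l$, with independent standard Gaussian vectors $g_l$ and $N=\lceil\ell^4\rceil$. By telescoping,
$$\|f-Ef\|_r\le\|f-E_{\rm coins}f\|_r+N\|f-E_{g_1}f\|_r,$$
where a subscript indicates the variables averaged out. Resampling the coins at $j$ changes $\chi_j$ with probability at most $\pi_j$. So Efron–Stein bounds the first term as required.

For the second term, condition on the coins and on $g'=g-N^{-1/2}g_1$. Let $J=\{j:\langle g',x_j\rangle>\tau-1/\ell\}$. W.o.p. $|\langle g_1,x_j\rangle|\le\ell$ for all $j$. In that case $J\subset J^*$, and the geometric indicators outside $J$ vanish. At negligible cost, we may therefore assume that $|J|\le N_0$ and set those indicators to zero.

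By regularity, $(\langle g_1,x_j\rangle)_{j\in J}$ can be represented as $Y+Z/\sqrt2$. Here $Z$ is standard Gaussian, and $Y$ is an independent Gaussian vector with covariance at most $\frac32I$. Gaussian integration by parts and Bessel's inequality give
$$|\operatorname{grad}_YE_Zf|=\sqrt2\,|E_Z[Zf]|\le(2\operatorname{Var}_Zf)^{1/2}.$$
The Gaussian Poincaré inequality in $L^r$ now gives $\|f-E_{Y,Z}f\|_r\le C_r\|f-E_Zf\|_r$. Finally, $Z_j$ affects only $\chi_j$. Efron–Stein in the $Z_j$ bounds the last norm by $C_r\|(\sum_{j\in J}|\Delta_jf|^2)^{1/2}\|_r$. This proves (S.7).

**Step 3: linear and quadratic forms.** Put $\tilde\chi=\chi-p'\mathbf 1$. For $f=v^\top\tilde\chi$, (S.6) and (S.7) give $f\prec\|v\|_\infty+\sqrt p\,\|v\|$. The case $r=2$ of (S.7), with $E\pi_j\le Cp$, gives $\|\Gamma\|\prec1/n$.

For $f=\tilde\chi^\top B\tilde\chi$, the linear bound gives $|\Delta_jf|^2\prec\|B\|_{\max}^2+p\|Be_j\|^2$. Applying (S.6) and (S.7) again yields $f-Ef\prec q\|B\|_{\max}+p\|B\|_F$. Dividing the two bounds by $q$ and $q^2$ proves the lemma for the Gaussian row.

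**Step 4: return to the sphere.** The radius $\varrho=\|g\|/\sqrt d$ is independent of $x=g/\|g\|$, and $P(|\varrho-1|\le n^{-D})\ge cn^{-D}$. Conditionally on this event, the Gaussian row equals the row generated by $x$, except with probability $O(n^{2-D})$. So an event of probability $\pi$ for the Gaussian row has probability at most $Cn^D\pi+Cn^{2-D}$ for the spherical row. Since $D$ is arbitrary, both bounds transfer. ∎

### S.4 Comparison at the Edge

Put $\Lambda(\eta)=1/q+\sqrt\eta$. Call $\eta_*\in[n^{-2/3},1]$ *admissible* if
$$s\,\Lambda(\eta_*)/\eta_*\le n^{-\epsilon/6}.\tag{S.8}$$
Fix an admissible $\eta_*$. Then (S.8) also holds for every larger $\eta$.

Set $k_0=\lceil9/\epsilon\rceil+1$, so that $\theta^{k_0-1}\le n^{-3}$. Let $\delta>0$ be any constant that is small enough in terms of $\epsilon$. In factors $n^{C\delta}$, the constant $C$ depends only on $k_0$.

Let $\mathbf H(\eta)$ be the statement that, uniformly in $t$, at the point $z'=L_t+i\eta$,
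$$\|G(z')+I\|_{\max}\prec\Lambda(\eta),\qquad\max_j\operatorname{Im}G_{jj}(z')\prec\sqrt\eta .$$

Suppose that $|z-z'|\le3\eta$ and $\operatorname{dist}(z,\operatorname{spec}M_t)\ge n^{-\delta}\eta$. The spectral theorem gives $\|G(z)e_j\|\le4n^\delta\|G(z')e_j\|$. Combine this with the identities $\eta\|G(z')e_j\|^2=\operatorname{Im}G_{jj}(z')$ and $G(z)-G(z')=(z-z')G(z)G(z')$. Under $\mathbf H(\eta)$ we obtain, simultaneously for all such $z$,
$$\max_j\|G(z)e_j\|^2\prec n^{2\delta}\eta^{-1/2},\qquad\|G(z)+I\|_{\max}\prec n^\delta\Lambda(\eta).\tag{S.9}$$

**Lemma S.4.** *Assume $\mathbf H(\eta)$ for some $\eta\in[\eta_*,1]$. Let $\mu$ be a complex measure on $\{\zeta:|\zeta|\le2\eta,\ \operatorname{Im}\zeta\ge n^{-\delta}\eta\}$ with total variation at most $n^\delta/(n\sqrt\eta)$. Put*
$$X_t=\operatorname{Re}\int\big(\operatorname{tr}G(L_t+\zeta)+n\big)\,\mu(d\zeta).$$
*Fix an integer $r\ge0$ and a smooth function $\psi$ with $|\psi^{(j)}(x)|\le C(1+x^{2r})$ for $0\le j\le k_0$. Then, for large $n$,*
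$$|\partial_tE\psi(X_t)|\le n^{-\epsilon/10}\,E(1+X_t^{2r}).$$

*Proof.* Write $\Lambda=\Lambda(\eta)$, $X=X_t$ and $X'=\operatorname{Re}\int\operatorname{tr}G^2\,d\mu$. By (S.9), $X'\prec n^{C\delta}/\eta$. The motion of $L_t$ contributes
$$\dot L_t\,E[\psi'(X)X']\tag{S.10}$$
to the derivative. The rest is given by Proposition S.1 with $F=\psi(X)$. The quantities whose expectations we take are bounded by powers of $n$. So we may discard the exceptional events in our w.o.p. bounds, and also the last term of $\mathcal R$.

**Step 1: isolating the edges inside $V$.** Let $V=\{1,\dots,k\}$ with $k\le k_0+1$. Let $G^V$ be the resolvent of the minor of $M_t$ with $V$ removed, padded with zeros. Let $h_v$ be column $v$ of $M_t$ with its entries in $V$ set to zero. Put
$$u_v=e_v-G^Vh_v,\qquad U=(u_v)_{v\in V},\qquad\Sigma=-zI-(h_v^\top G^Vh_{v'})_{v,v'\in V}.$$
With $S=(M_t)_{VV}+\Sigma$, the Schur complement formula reads
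$$G=G^V+US^{-1}U^\top,\qquad G_{VV}=S^{-1},\qquad G_{\cdot V}=US^{-1}.$$
Define $X^V$ like $X$, with $G^V$ in place of $G$. Then
$$X=X^V+\operatorname{Re}\int\operatorname{tr}(S^{-1}U^\top U)\,d\mu.\tag{S.11}$$
None of $X^V$, $U$ and $\Sigma$ involves the edges inside $V$.

By (S.9), $\|S^{-1}+I\|\prec n^\delta\Lambda$. If $\eta\le n^{-4\delta}$, this gives $\|S\|\prec1$. Otherwise $\|G^V\|\le n^{5\delta}$, which gives $\|S\|\prec n^{5\delta}$. Since $U=G_{\cdot V}S$ and $\|S-\Sigma\|\le k/q$, we conclude that
$$\|U\|^2\prec n^{C\delta}\eta^{-1/2},\qquad\|\Sigma^{-1}+I\|\prec n^{C\delta}\Lambda,\tag{S.12}$$
simultaneously on the support of $\mu$.

By Lemma S.2, (S.12) also holds under $P_w$, uniformly for $w\in\mathcal W_k$. It implies that $\|S^{-1}+I\|\prec n^{C\delta}\Lambda$ for all values in $[0,1/q]$ of the entries inside $V$. By (S.11), the difference $X-X^V$ and its derivatives of order at most $k_0$ in those entries are $O_\prec(n^{C\delta}/(n\eta))$. This is $o(1)$, so $1+X^{2r}$ and $1+(X^V)^{2r}$ are comparable.

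The law of $X^V$ does not depend on $w$. Hence $E_w|\nabla_{\mathsf P}F|\le CE(1+X^{2r})$, and $|\mathcal R|\le Cn^{-1}E(1+X^{2r})$.

**Step 2: the derivative around a cycle.** The difference $\nabla_{\mathsf C_k}F$ is the average, over $[0,1/q]^k$, of the mixed derivative of $F$ in the $k$ cycle entries. Let $B_1,\dots,B_k$ be the adjacency matrices of the individual cycle edges. The mixed derivative of $S^{-1}$ is the following sum over permutations:
$$(-1)^k\sum_{\pi}S^{-1}B_{\pi(1)}S^{-1}\cdots B_{\pi(k)}S^{-1}=-\sum_\pi B_{\pi(1)}\cdots B_{\pi(k)}+O_\prec(n^{C\delta}\Lambda).$$
The $(v,v')$ entry of the last sum counts the walks from $v$ to $v'$ that use every cycle edge once. So that sum equals $2I$.

In the chain rule for $\psi(X)$, every term involving $\psi''$ or a higher derivative contains at least two derivatives of $X$. Since $1/(n\eta)\le\sqrt\eta\le\Lambda$, we obtain
$$\nabla_{\mathsf C_k}F=-2\psi'(X^V)\sum_{v\in V}\operatorname{Re}\int u_v^\top u_v\,d\mu+O_\prec\Big(\frac{n^{C\delta}\Lambda}{n\eta}\Big)\big(1+(X^V)^{2r}\big).\tag{S.13}$$

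**Step 3: removing the conditioning.** For a single $v\in V$, the pair $(X^V,u_v)$ depends only on $x_v$, the points outside $V$ and the coins. Its law under $P_w$ is therefore its law under $P$. So the main term of (S.13) has the same expectation under both measures.

Under $P$ we have
$$\sum_{v\in V}(G^2)_{vv}=\operatorname{tr}(S^{-1}U^\top US^{-1})=\sum_{v\in V}u_v^\top u_v+O_\prec(n^{C\delta}\Lambda\eta^{-1/2}).$$
We may also replace $\psi'(X^V)$ by $\psi'(X)$, within the error in (S.13). Exchangeability of the nodes now gives, uniformly in $w$,
$$E_w\nabla_{\mathsf C_k}F=-\frac{2k}nE[\psi'(X)X']+O\Big(\frac{n^{C\delta}\Lambda}{n\eta}\Big)E(1+X^{2r}).$$

Insert this into Proposition S.1, using $d\theta^k=na^2\theta^{k-2}$ and $\nu_k(\mathcal W_k)=1+O(\Lambda)$. The cycles contribute
$$-\sum_{k=3}^{k_0}kt^{k-1}a^2\theta^{k-2}\,E[\psi'(X)X']+O\Big(\frac{n^{C\delta}s\Lambda}\eta\Big)E(1+X^{2r}).$$
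The sum of the coefficients is $\dot L_t+O(n^{-3})$, so the first term cancels (S.10) up to $O(n^{-1})E(1+X^{2r})$. The lemma follows from (S.8) once $\delta$ is small. ∎

Taking $\psi(x)=x^{2r}$ for every $r$ and applying Grönwall's inequality gives, in the setting of Lemma S.4,
$$X_0\prec1\quad\Longrightarrow\quad X_t\prec1\ \text{ uniformly in }t.\tag{S.14}$$

**Lemma S.5.** *$\mathbf H(\eta)$ holds for every $\eta\in[\eta_*,1]$.*

*Proof.* $\mathbf H(1)$ is trivial. It suffices to deduce $\mathbf H(\eta)$ from $\mathbf H(\eta')$ when $\eta_*\le\eta\le\eta'\le n^\delta\eta$, since a bounded number of such steps reaches $\eta_*$.

Put $z=L_t+i\eta$. Apply (S.14) at scale $\eta'$ to the real and imaginary parts of $(m_t(z)+1)/\sqrt\eta$. By (2.1),
$$m_t(z)+1\prec\sqrt\eta.\tag{S.15}$$

It remains to pass from the trace to the entries. Let
$$\mathcal I=\max_j\operatorname{Im}G_{jj},\qquad\Xi=\sqrt{\frac{\mathcal I}{n\eta}},\qquad\mathcal E=\frac1q+\Xi+\frac1{n\eta}.$$
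By (S.9), $\Xi\prec1$ and $\|G+I\|_{\max}\prec n^{2\delta}\Lambda(\eta)$.

Put $R=1$ if $\eta\le n^{-6\delta}$, and $R=n^{6\delta}$ otherwise. Then $\|G\|_{\max}$ and all $|G_{jj}|^{-1}$ are $O_\prec(R)$. In the first case this follows from the bound just stated. In the second it follows from the Schur formula and the trivial bound $1/\eta$ on resolvents.

Fix a node $j$ with row $h$, and let $G^j=G-Ge_je_j^\top G/G_{jj}$ be the resolvent of its minor. Then
$$\|G^j\|_{\max}\prec R^3,\qquad\max_l\|G^je_l\|\prec R^2\sqrt n\,\Xi.\tag{S.16}$$
Write $h=\bar h+\tilde h$ as in Lemma S.3, with $\bar h=(p'/q)\mathbf 1$.

The minor maps $\mathbf 1$ to $(np/q)\mathbf 1+\mathbf r$, where $\|\mathbf r\|\prec\sqrt n$ by the degree bound. Hence $G^j\mathbf 1=(\mathbf 1-G^j\mathbf r)/(np/q-z)$. Using this identity once for the first two bounds below, and twice for the third, gives
$$\|G^j\bar h\|_\infty\prec\frac1n+R^2\Xi,\qquad\|G^j\bar h\|\prec\frac1{\sqrt n\,\eta},\qquad\bar h^\top G^j\bar h\prec\frac qn+\frac1{n\eta}.\tag{S.17}$$

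Let $\Gamma$ be the matrix of Lemma S.3 for the full family $x_1,\dots,x_n$. Its minor is the corresponding matrix for the family without $x_j$. Also
$$\operatorname{tr}(G\Gamma)-\operatorname{tr}(G^j\Gamma)=(G\Gamma G)_{jj}/G_{jj}\prec R\,\Xi^2.$$
Apply Lemma S.3, conditionally on the other points and the coins not incident to $j$, to the formulas
$$1/G_{jj}=-z-h^\top G^jh,\qquad G_{jl}=-G_{jj}(G^jh)_l\quad(l\ne j).$$
With (S.16), (S.17) and $q/n\le1/q$, this yields
$$1/G_{jj}=-z-\operatorname{tr}(G\Gamma)+O_\prec(R^3\mathcal E),\qquad G_{jl}\prec R^4\mathcal E.$$
The leading term does not depend on $j$. Therefore
$$\|G-m_tI\|_{\max}\prec R^5\mathcal E.\tag{S.18}$$

If $\eta>n^{-6\delta}$, then $R^5\mathcal E\prec n^{C\delta-1/6}\le\sqrt\eta$. So $\mathbf H(\eta)$ follows from (S.15) and (S.18).

If $\eta\le n^{-6\delta}$, then $R=1$, and we use
$$\operatorname{Im}G_{jj}=|G_{jj}|^2\big(\eta+h^\top(\operatorname{Im}G^j)h\big).$$
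The matrix $\operatorname{Im}G^j$ is positive semidefinite. Its entries are $O_\prec(\mathcal I)$, its Frobenius norm is $O_\prec(n\Xi)$, and its trace is at most $n\operatorname{Im}m_t+C/\eta$. Its quadratic form at $h$ is at most twice the sum of its forms at $\bar h$ and $\tilde h$. Lemma S.3, (S.15) and (S.17) thus give
$$\mathcal I\prec\sqrt\eta+\mathcal I/q+\Xi.$$
Since $\Xi^2\le\mathcal I\sqrt\eta$, it follows that $\mathcal I\prec\sqrt\eta$. Then $\mathcal E\prec\Lambda(\eta)$, and (S.15) and (S.18) complete the proof. ∎

### S.5 Proofs of the Main Results

**Proof of Theorem 3.1.** Put $\eta_0=n^{-2/3}$. We have $s\prec p^{3/2}\sqrt{n/d}$, so A.3 gives $sn^{1/3}\prec n^{-\epsilon/2}$. The geometric mean of A.2 and A.3 is $d\ge n^{4/3+\epsilon}p^2$, which gives $sn^{2/3}/q\prec n^{-\epsilon/2}$. Hence $\eta_0$ is admissible. Set $\sigma=\delta/5$ and $\kappa=n^\sigma\eta_0$.

*Step 1: a gap at every time.* By (2.1), w.o.p. all eigenvalues of $M_0$ except the largest are below $L_0+\kappa/2$. The largest exceeds $q/2$. Comparing Poisson kernels gives
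$$\operatorname{Im}m_0(L_0+\kappa+i\eta_0)\le C\frac{\eta_0}\kappa\operatorname{Im}m_0(L_0+i\kappa)\prec n^{-1/3-\sigma/2}.$$
By (S.14) at scale $\kappa$, the same bound holds for $\operatorname{Im}m_t(L_t+\kappa+i\eta_0)$. An eigenvalue within $\eta_0$ of $L_t+\kappa$ would make this quantity at least $n^{-1/3}/2$. So for each $t$, w.o.p., $M_t$ has no such eigenvalue. By (S.9), it follows that $\|G(L_t+\kappa)\|_{\max}\prec1$.

*Step 2: no eigenvalue crosses the gap.* Take a grid in $[0,1]$ of mesh $n^{-D}$, with $D$ a large integer. Step 1 holds at all grid points w.o.p. With probability $1-O(n^{4-D})$, at most one edge changes between consecutive grid points.

Such a change is supported on two nodes and has norm $1/q$. Since the entries of $G(L_t+\kappa)$ are $O_\prec(1)$, the matrix $M_t-(L_t+\kappa)I$ stays invertible while the change is made continuously. Moving $L_t$ to its next grid value also crosses no eigenvalue, because the move is smaller than $\eta_0$.

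The number of eigenvalues above $L_t+\kappa$ is therefore constant along the grid, and it equals one at $t=0$. As $D$ is arbitrary, for $t\in\{0,1\}$ we have
$$\lambda_2(M_t)\le L_t+\kappa-\eta_0\quad\text{w.o.p.}\tag{S.19}$$
Since $\sigma$ can be arbitrarily small, this proves the second assertion of the theorem.

*Step 3: the limit law.* Fix $x\in\mathbb R$. Put $\eta_1=n^{-4\sigma}\eta_0=n^{-\delta}\kappa$ and
$$X_t=\frac1\pi\int_{x\eta_0}^{\kappa}\operatorname{Im}\operatorname{tr}G(L_t+y+i\eta_1)\,dy.$$
This has the form required by Lemma S.4 at scale $\kappa$. Let $Y_t=n^{2/3}(\lambda_2(M_t)-L_t)$, and take $t\in\{0,1\}$.

If $Y_t\ge x+n^{-\sigma}$, then by (S.19) the second eigenvalue alone contributes $1-o(1)$ to $X_t$, w.o.p.

If $Y_t\le x-n^{-\sigma}$, then w.o.p. every eigenvalue $\lambda$ lies at distance at least $cn^{-\sigma}|\lambda-L_t-i\eta_0|$ from $[L_t+x\eta_0,L_t+\kappa]$. In that case $\mathbf H(\eta_0)$ gives
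$$X_t\le C\kappa\eta_1n^{2\sigma}\,\frac{n\operatorname{Im}m_t(L_t+i\eta_0)}{\eta_0}\prec n^{-\sigma}.$$

Choose a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Then
$$P(Y_t\ge x+n^{-\sigma})-o(1)\le E\psi(X_t)\le P(Y_t>x-n^{-\sigma})+o(1).$$
By Theorem 2.1, $E\psi(X_0)\to1-F_1(x)$. By Lemma S.4 with $r=0$, $E\psi(X_1)$ has the same limit. Since $x$ is arbitrary and $F_1$ is continuous, $Y_1\xrightarrow{D}TW_1$. ∎

**Proof of Theorem 3.2.** The edges are pairwise independent, by rotation invariance. Hence
$$\hat p/p-1=O_P\big(1/(n\sqrt p)\big)=o_P(n^{-2/3}).\tag{S.20}$$
Also $n^{2/3}s=(1+o(1))\sqrt{d_\star/d}$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $s\le n^{-1/2}$. Then $d\gtrsim n^2p^3$, so A.3 holds. Theorem 3.1 and (S.20) give $T-n^{2/3}s\xrightarrow{D}TW_1$, which is the claim.

Suppose next that $s>n^{-1/2}$, so that $d/d_\star\to0$. Put $\eta_*=s^{11/10}\ge n^{-3/5}$. This value is admissible, because
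$$s\Lambda(\eta_*)/\eta_*=s^{-1/10}/q+s^{9/20}\prec n^{-7/60}+n^{-9\epsilon/40}.$$
Apply Lemma S.4 with a bounded $\psi$ to $\operatorname{Im}m_t(L_t+i\eta_*)/\sqrt{\eta_*}$. By (2.2), there is $c'>0$ such that
$$P\big(\operatorname{Im}m_1(L_1+i\eta_*)\ge c'\sqrt{\eta_*}\big)\to1.$$
Put $\kappa=n^{\epsilon/30}\eta_*$, which is $o(s)$. On the event $\lambda_2(M)\le L_1-\kappa$, w.o.p. no eigenvalue lies within $\kappa$ of $L_1$. On that event, $\mathbf H(\kappa)$ gives
$$\operatorname{Im}m_1(L_1+i\eta_*)\le2\frac{\eta_*}\kappa\operatorname{Im}m_1(L_1+i\kappa)\prec n^{-\epsilon/60}\sqrt{\eta_*}.$$
The event therefore has probability tending to zero. Thus $\lambda_2(M)\ge L_0+s/2$ with probability tending to one, and $T\to\infty$ in probability by (S.20). ∎

**Proof of Corollary 3.3.** Let $H=(A-EA)/q$ and $\gamma=n^{-1}\operatorname{tr}H^3$.

*Mean.* For $F=\operatorname{tr}H^3$ we have $\nabla_{\mathsf C_3}F=6$, and all differences of order at least four vanish. Integrating Proposition S.1 over $t$ gives
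$$E\gamma=a^2\theta(1+O(1/q))+O(1/n).$$

*Variance.* Put $f_{ij}=\sqrt nH_{ij}$, so that $\gamma=6n^{-5/2}\sum_{i<j<l}f_{ij}f_{jl}f_{li}$. Triangles that share at most one node are independent, by rotation invariance. For $W_{12}\in\mathcal W_2$, (S.2) gives $P(A_{13}=A_{23}=1\mid W_{12})=p^2(1+O(1/q))$. Hence
$$E[f_{13}f_{23}\mid W_{12}]=O(p/q)=O(n^{-1/2}),\qquad E[f_{13}^2f_{23}^2\mid W_{12}]=O(1).$$
The event $W_{12}\notin\mathcal W_2$ is negligible for large $C_0$. So each of the $O(n^4)$ pairs of triangles with a common edge has covariance at most $C/n$, and each triangle has bounded variance. This gives $\operatorname{Var}\gamma=O(n^{-2})$.

*Plug-in.* By (S.20), $(\hat q/q)\hat H=H-u(\mathbf 1\mathbf 1^\top-I)$ with $u=O_P(n^{-3/2})$. Expand the cube and use $E\|H\mathbf 1\|^2=E\|H\|_F^2=n-1$. This gives $(\hat q/q)^3\hat\gamma=\gamma+O_P(n^{-3/2})$. Both $\hat q/q$ and $\hat a/a$ are $1+o_P(n^{-2/3})$, so
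$$\hat\gamma=a^2\theta(1+O_P(1/q))+O_P(1/n),\qquad\hat\gamma/\hat a^2=\theta+O_P(1/q).$$
Therefore $\hat s-s=O_P(s/q+1/n)=o_P(n^{-2/3})$, and Theorem 3.1 gives $\tilde T\xrightarrow{D}TW_1$.

For an Erdős–Rényi graph, the same computation gives $\hat s=O_P(1/n)$, and Theorem 2.1 applies. The statement for $K$ blocks follows from their independence. ∎

**Sharpness of A.2.** Assume A.1, $d\to\infty$ and $d\le n^{1-\epsilon}p$. Let $Q$ be the Gram matrix of all $n$ points. It is positive semidefinite with trace $n$, so
$$\operatorname{tr}(AQ)\le\lambda_1(A)\|Q\|+n\max(\lambda_2(A),0).$$
The degree bound gives $\lambda_1(A)=O_P(np)$, and the standard norm bound for independent uniform unit vectors gives $\|Q\|=O_P(n/d)$.

The variables $A_{ij}W_{ij}$ are nonnegative and pairwise independent, and each exceeds $1/2$ with probability at least $cp$. Hence $\operatorname{tr}(AQ)\gtrsim n^2p/\sqrt d$ with probability tending to one. It follows that, with probability tending to one, $\lambda_2(M)\gtrsim\sqrt{np/d}\to\infty$. ∎
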